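# A Short Proof That Waterfilling Achieves the Service Capacity Region of Systematic MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system that encodes $K$ files on $N$ nodes can answer a request at a systematic node or by decoding from other nodes. Its service capacity region is the set of request rates it can support. For systematic MDS codes with $N\ge 2K$ and equal service rates, Aktaş et al. proved that a waterfilling algorithm attains a simple outer bound on this region. We give a short proof based on one invariant: the $K$ least-loaded nodes stay within one step of each other. The same argument shows that waterfilling is optimal for every systematic MDS code, with any $N\ge K$ and any node service rates, and describes the region by a single inequality. It also covers systems in which the systematic nodes of such a code are replicated.

## I. Introduction

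Redundancy protects stored files against failures, and it also lets a system serve more users. When the node holding a popular file is busy, the file can be decoded from other nodes, at the cost of occupying several of them. Aktaş et al. [1] introduced the service capacity region, now usually called the service rate region, to measure this trade-off.

Their main result concerns systematic $(N,K)$ MDS codes on nodes of equal service rate. Counting total load gives an outer bound, and for $N\ge 2K$ a waterfilling algorithm attains it. The proof sorts the request rates, divides the run into phases, and evaluates a telescoping sum of the rates served in these phases. It takes for granted that sending infinitesimal amounts to the least-loaded nodes splits traffic uniformly within each phase. For $N<2K$, optimality is argued separately through two informal lemmas, and the region is not determined. These results reappear in [2].

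Ly and Soljanin [3] approach the problem through fractional matchings in hypergraphs. They prove that one may always fill the systematic nodes first, and use this to find the region for a large class of MDS generator matrices. For systematic codes with $N\le 2K-2$, the complete region is recorded as unknown in general in [4]. Systems with replicated systematic nodes are treated in [1] for two files. Anderson et al. [5] treat three files under side conditions and give an algorithm for general $K$.

In this paper we do not compute what waterfilling does in each phase. We observe instead that *a node within one step of the water level stays within one step of it* (Lemma 1). When $N\ge 2K$, every node starts this way, so the algorithm cannot be blocked until every node is almost full. This proves the theorem of [1]. The proof needs no sorting, phases, uniform splitting, exchange argument or duality, and it allows arbitrary tie-breaking. For general $N$, the nodes that are not within one step of the level identify the outer bound that applies.

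The outer bound in Theorem 1, its counting proof, and the algorithm come from [1]. Repeatedly drawing on the $K$ largest remaining quantities is also a classical rule. It is the level algorithm of preemptive scheduling [6] and the greedy construction associated with the Gale–Ryser theorem [7], [8]. Once the systematic traffic is fixed, the inequality in Corollary 1 is a form of McNaughton's scheduling condition [9], and a similar condition is used for coded storage in [10]. Our contribution is the short analysis and the converse in Theorem 3, which holds for all allocations. No proof below relies on a cited result.

*Organization:* Section II sets up the model, and Section III runs the algorithm on two small codes. Section IV proves the theorem of [1] and then removes the restrictions on $N$ and on the service rates. Section V applies the result to replicated systematic nodes.

## II. Problem Formulation

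Files $f_1,\dots,f_K$ are stored on nodes $1,\dots,N$ with a systematic MDS code, where $N\ge K\ge1$. Node $i\le K$ holds $f_i$, and the other nodes hold parities. The *recovering sets* of $f_i$ are $\{i\}$ and the $K$-element sets of nodes that do not contain $i$.

Requests for $f_i$ arrive at rate $\lambda_i\ge0$, and node $j$ has service rate $\mu_j\ge0$. The model of [1] is the *uniform* case, in which every $\mu_j$ equals $\mu$.

**Definition 1 (Service Capacity Region).** The region $\mathcal S$ consists of the vectors $\lambda=(\lambda_1,\dots,\lambda_K)$ that admit an *allocation*. This is a choice of rates $\lambda_{i,R}\ge0$, one for each file $f_i$ and each of its recovering sets $R$, such that
$$
\sum_R\lambda_{i,R}=\lambda_i\quad(1\le i\le K),\qquad
\sum_i\sum_{R\ni j}\lambda_{i,R}\le\mu_j\quad(1\le j\le N).
$$

Put $\lambda_j=0$ for $j>K$, and write $(x)^+=\max(x,0)$. If each file is first sent to its own node, then node $j$ has *spare capacity* $s_j$ and *overflow* $e_j$, where
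$$
s_j=(\mu_j-\lambda_j)^+,\qquad e_j=(\lambda_j-\mu_j)^+ .
$$
The total overflow is $e=\sum_j e_j$.

## III. Examples of Waterfilling

Let $\mu=4$. We fill the systematic nodes and then send the overflow, one unit at a time, to the $K$ nodes with the most spare capacity.

### A. A $(4,2)$ Code

For $\lambda=(9,2)$ the overflow is $5$, and the spare capacities evolve as
$$
(0,2,4,4)\to(0,2,3,3)\to(0,2,2,2)\to(0,1,1,2)\to(0,0,1,1)\to(0,0,0,0).
$$
The two largest entries never differ by more than one. So no node is left with a large capacity and no partner with which to use it.

### B. A $(4,3)$ Code

For $\lambda=(6,3,0)$ the overflow is $2$. The algorithm makes the step $(0,1,4,4)\to(0,0,3,3)$ and is then blocked, with capacity stranded on nodes $3$ and $4$.

Leaving these two nodes out of the count shows that no allocation exists. Every recovering set of $f_1$ or $f_2$ contains node $1$ or node $2$, which forces $\lambda_1+\lambda_2\le8$.

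## IV. $(N,K)$ Systematic MDS Coded Systems

### A. Outer Bound on the Rate Region

**Theorem 1 (Outer Bound [1]).** *In the uniform case, every $\lambda\in\mathcal S$ satisfies*
$$
\sum_{i=1}^K\Big(\min(\lambda_i,\mu)+K(\lambda_i-\mu)^+\Big)\le N\mu. \tag{1}
$$

*Proof.* Suppose an allocation sends rate $x_i$ of file $f_i$ to recovering sets other than $\{i\}$. Then $x_i\ge e_i$, so this file creates a total load of
$$
\lambda_i+(K-1)x_i\ \ge\ \lambda_i+(K-1)e_i=\min(\lambda_i,\mu)+Ke_i .
$$
The loads of all files sum to at most $N\mu$. ∎

Since $s_j=\mu-\min(\lambda_j,\mu)$, inequality (1) is the same as
$$
Ke\le\sum_{j=1}^N s_j. \tag{2}
$$

### B. $N-K\ge K$: Waterfilling Attains the Outer Bound

**Definition 2 (Waterfilling Algorithm).** Fix a step $\epsilon>0$. The algorithm keeps track of the unassigned rate $u$ and the current spare capacities $c_1,\dots,c_N$. The *level* $h$ is the $K$-th largest of the current values $c_j$, counted with multiplicity.

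- Send rate $\min(\lambda_i,\mu_i)$ of each file $f_i$ to node $i$. Now $u=e$ and $c_j=s_j$.
- While $u\ge\epsilon$ and $h\ge\epsilon$, perform a *round*. Choose $K$ nodes with the largest $c_j$, breaking ties arbitrarily, and send rate $\epsilon$ of the unassigned requests to this set. This reduces $u$ and each chosen $c_j$ by $\epsilon$.

In the uniform case the chosen nodes are the $K$ least-loaded ones, so this is the algorithm of [1]. The condition $h\ge\epsilon$ says that all of them have room for the step, so no node is overloaded. A file $f_i$ with unassigned requests has $c_i=0$. Its node is therefore never chosen, and the chosen set is a recovering set of $f_i$.

The step in [1] is infinitesimal. Accordingly, we say that waterfilling *serves* $\lambda$ if the final value of $u$ tends to $0$ as $\epsilon\to0$. The assigned rates $\lambda_{i,R}$ are bounded, and any limit point of them is then an allocation for $\lambda$, so $\lambda\in\mathcal S$. Waterfilling is *optimal* if it serves every $\lambda\in\mathcal S$.

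Call node $j$ *high* if $c_j>h+\epsilon$.

**Lemma 1.** *A node that is not high before a round is not high after it.*

*Proof.* Let $h$ be the level before the round, and suppose $c_j\le h+\epsilon$. After the round $c_j\le h$, because a chosen node loses $\epsilon$ and an unchosen node had at most $h$ already. The new level is at least $h-\epsilon$, because the $K$ chosen nodes each keep at least that much. ∎

**Theorem 2 (Aktaş et al. [1]).** *In the uniform case with $N-K\ge K$, waterfilling serves every $\lambda\ge0$ that satisfies (1). Hence it is optimal, and $\mathcal S$ is exactly the region given by (1).*

*Proof.* At the start, at least $K$ parity nodes have the full spare capacity $\mu$. So $h=\mu$ and no node is high. By Lemma 1, no node is ever high.

By (2), the inequality $Ku\le\sum_j c_j$ holds at the start. Each round subtracts $K\epsilon$ from both sides, so it also holds at the end. At the end, either $u<\epsilon$ or $h<\epsilon$. In the second case every $c_j$ is below $2\epsilon$, so $Ku<2N\epsilon$. Thus $u\to0$ as $\epsilon\to0$. Theorem 1 gives the converse. ∎

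This completes the proof of the MDS theorem of [1]. The remaining results extend it.

### C. $N-K<K$ and Unequal Rates: Waterfilling Remains Optimal

In general some nodes may be high. As in Section III-B, we leave them out of the count.

**Theorem 3.** *For any $N\ge K$, any rates $\mu_j\ge0$ and any $\lambda\ge0$, the following are equivalent.*

*(a) $\lambda\in\mathcal S$.*

*(b) Every set $D$ of fewer than $K$ nodes satisfies*
$$
(K-|D|)\sum_{j\notin D}e_j\ \le\ \sum_{j\notin D}s_j. \tag{3}
$$

*(c) For every $\epsilon>0$ and every way of breaking ties, waterfilling ends with $u<2N\epsilon$.*

*In particular, waterfilling is optimal.*

*Proof.* Write $r=K-|D|$.

*(a) implies (b).* Define $x_j\ge e_j$ as in the proof of Theorem 1, with $x_j=0$ for $j>K$. Every set of $K$ nodes has at least $r\ge1$ nodes outside $D$. Count the load that the files $f_j$ with $j\notin D$ place on the nodes outside $D$. This gives
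$$
\sum_{j\notin D}\mu_j\ \ge\ \sum_{j\notin D}\big((\lambda_j-x_j)+rx_j\big)\ \ge\ \sum_{j\notin D}\big(\lambda_j+(r-1)e_j\big). \tag{4}
$$
Since $\mu_j-\lambda_j=s_j-e_j$, the inequality between the first and last sums is (3).

*(b) implies (c).* Let $D$ be the set of nodes that are high at the end. They lie strictly above the level, so $|D|<K$. By Lemma 1 they were high throughout. Hence they were chosen in every round, and they had $s_j>0$, so $e_j=0$.

For this $D$, inequality (3) therefore says that $ru\le\sum_{j\notin D}c_j$ at the start. Each round chooses exactly $r$ nodes outside $D$, so it subtracts $r\epsilon$ from both sides. At the end, either $u<\epsilon$ or $h<\epsilon$. In the second case $c_j<2\epsilon$ for all $j\notin D$, so $u\le ru<2N\epsilon$.

*(c) implies (a).* Let $\epsilon\to0$, as explained after Definition 2. ∎

The conditions (3) can be combined into one.

**Corollary 1.** *For any $N\ge K$ and any rates $\mu_j\ge0$, a vector $\lambda\ge0$ lies in $\mathcal S$ if and only if*
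$$
\sum_{j=1}^N\min(s_j,e)\ \ge\ Ke. \tag{5}
$$

*Proof.* For every set $D$, the left side of (5) is at most $|D|e+\sum_{j\notin D}s_j$. So (5) gives $(K-|D|)e\le\sum_{j\notin D}s_j$, which implies (3).

Conversely, assume (b) and take $D=\{j:s_j>e\}$. If $|D|\ge K$, then (5) is immediate. Otherwise (3) applies to $D$. The nodes in $D$ have no overflow, so (3) reads $Ke\le|D|e+\sum_{j\notin D}s_j$, which is (5). ∎

**Remark 1.** In the uniform case, the set $\{j:s_j>e\}$ is empty if $e\ge\mu$, and contains every parity node otherwise. So only such sets $D$ are needed in (3). The region is therefore given by (1) together with
$$
\sum_{i\in J}\Big(\min(\lambda_i,\mu)+(|J|-N+K)(\lambda_i-\mu)^+\Big)\le|J|\mu
$$
for all $J\subseteq\{1,\dots,K\}$ with $|J|>N-K$. There are no such sets $J$ when $N\ge2K$.

**Remark 2.** If $\lambda\in\mathcal S$ and all $\lambda_i$ and $\mu_j$ are integer multiples of $\epsilon$, no limit is needed, because waterfilling ends with $u=0$. Otherwise it would end with $u\ge\epsilon$ and $h=0$. Fewer than $K$ nodes would then have $c_j>0$. With $D$ and $r$ as in the proof that (b) implies (c), at most $r-1$ of these nodes lie outside $D$, and each of those has $c_j\le\epsilon$. This gives the contradiction $r\epsilon\le ru\le(r-1)\epsilon$.

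## V. Effect of Replicating Systematic Nodes

Start from a systematic $(K+C,K)$ MDS code. Keep its $C$ parity nodes, and store $f_i$ on $A_i\ge0$ nodes. Every node has rate $\mu$.

**Corollary 2.** *Put $e=\sum_i(\lambda_i-A_i\mu)^+$. This system supports $\lambda\ge0$ if and only if*
$$
\sum_{i=1}^K\min\big((A_i\mu-\lambda_i)^+,\,e\big)+C\min(\mu,e)\ \ge\ Ke .
$$

*Proof.* A minimal recovering set contains at most one copy of each file. Merge the copies of $f_i$ into one node of rate $A_i\mu$. An allocation for the original system gives one for the merged system by adding rates. Conversely, the traffic of each recovering set in the merged system can be divided evenly over all choices of copies. A node of rate zero carries no traffic, so $A_i=0$ is covered. The two systems thus have the same region, and Corollary 1 applies. ∎

For two files $a$ and $b$ with $A$ and $B$ copies, we can read off the linear inequalities from (4), applied to the merged system. Taking $D=\emptyset$ gives $\lambda_a+\lambda_b+e_a+e_b\le(A+B+C)\mu$. Expanding the positive parts and dropping a redundant inequality, we obtain
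$$
\begin{aligned}
2\lambda_a+\lambda_b&\le(2A+B+C)\mu,\\
\lambda_a+2\lambda_b&\le(A+2B+C)\mu,\\
\lambda_a+\lambda_b&\le(A+B+C/2)\mu .
\end{aligned}
$$
Taking $D$ to be one systematic node gives
$$
\lambda_a\le(A+C)\mu,\qquad\lambda_b\le(B+C)\mu .
$$
If $C\ge1$, taking $D$ to be one parity node gives $\lambda_a+\lambda_b\le(A+B+C-1)\mu$, which is redundant for $C\ge2$.

For $C\ne1$, the five displayed inequalities therefore describe the region, in agreement with the final theorem of [1, Sec. VI]. For $C=1$, that statement needs the additional constraint $\lambda_a+\lambda_b\le(A+B)\mu$.

## VI. Concluding Remarks

Waterfilling is optimal for systematic MDS codes because the only nodes on which it can strand more than $2\epsilon$ of capacity are nodes it has used in every round. When the rates are uniform and $N\ge2K$, no capacity is stranded in this way, and counting total load gives the region. In general, the same count applies once the stranded nodes are omitted.

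The argument uses the fact that any $K$ nodes can decode any file. It does not apply to codes with more restricted recovering sets, such as the simplex codes that are treated separately in [1]. It would be interesting to know which other codes admit an optimal greedy rule with a similar invariant.
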